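# Few-shot Adaptation Without a Validation Set: The Price of Tuning for Gaussian Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot adaptation methods are usually tuned on a large labeled target set, which a few-shot learner does not have. We determine the cost of doing without it when the target embeddings form two Gaussian classes $\mathcal N(\pm\mu,\Sigma)$. We propose MixRank, which combines any $K$ methods by using mixed source and target embeddings as decoys, and holds out no shot. Suppose the source shares the unknown covariance and supplies $n$ spare residuals. Then, for every dimension, mean shift and number of shots $m\ge1$, MixRank's error is at most $K$ times that of the best method, plus $(K-1)/n$. The factor is optimal for every $m$: with $\Sigma$ known, factors $c_1,\dots,c_K$ can be guaranteed against all lists of methods exactly when $\sum_k1/c_k\le1$. With $\Sigma$ known, we also find the minimax error within a factor of 5 at every error level, and show that no rule that selects one method from the shots has such a guarantee. If the covariance shifts arbitrarily and $m\ge2$, the same factors are attainable, non-constructively, with an additive term of optimal order $e^{-\Theta(m)}$.

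## 1 Introduction

A model trained on a source distribution usually needs adapting before it is used on a shifted target. When target labels are scarce, a common remedy is to freeze the backbone and fit a linear probe on its embeddings. The probe may use the target examples alone (DFR; Kirichenko et al., 2023), directions learned on the source (Pro²; Chen et al., 2023), or linear combinations of source and target embeddings (MixPro; Xue et al., 2024).

All these methods have hyperparameters. For MixPro the main one is the mixing weight $s$, whose best value depends on the unknown severity of the shift. Xue et al. observe that the literature tunes on a large target validation set, contrary to the few-shot premise, and has left realistic tuning open. They use two-fold cross-validation on the shots, with good empirical results but no guarantee. General theory does not supply one. With $m$ examples, distribution-free bounds for choosing among $K$ candidates carry an additive remainder of order at least $(\log K)/m$, which says nothing at two or four shots.

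In this work, we solve the problem for two Gaussian classes centered at the origin. The candidate methods are arbitrary: they may be nonlinear or unstable, and they may train on every shot.

1. **Tuning without validation.** If source and target share their covariance, MixRank is within a factor $K$ of the best method, with a remainder that depends on the amount of *source* data and not on $m$ (Theorem 5.1). With one extra labeled example, the same bound holds against the protocol that has an infinite validation set (Corollary 5.2).
2. **The price.** For known covariance, the attainable factors are exactly those satisfying Kraft's inequality, however many shots there are (Theorem 5.3). We also determine the whole minimax error curve within a factor of 5 (Theorem 5.4).
3. **Selection fails.** For some lists of methods, every rule that picks one from the shots has error about $\frac12(1-1/K)$ on a target where the best method has error near zero (Theorem 5.5). This includes cross-validation.
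4. **Covariance shift.** With no relation between source and target and $m\ge2$, the optimal remainder is $e^{-\Theta(m)}$ (Theorem 5.6).

For many Gaussian classes with arbitrary means and known covariance, we prove a weaker guarantee that uses a few held-out shots (Theorem 5.7).

## 2 Related Work

**Hyperparameters in few-shot adaptation.** Perez et al. (2021) and Luo et al. (2026) document how much few-shot results depend on extra validation data. Xue et al. (2024) and Li et al. (2026) find empirically that cross-validation can select a mixing weight. We know of no earlier multiplicative guarantee for tuning arbitrary few-shot methods from a fixed number of shots whose remainder can be driven to zero.

**Model selection and aggregation.** Oracle inequalities for classification have remainders that decay polynomially in the number of labeled examples (Lecué, 2006). This remains true of recent multiplicative inequalities (Qian & Xu, 2026). Those results do not assume Gaussian data. Under that assumption, we remove the remainder or make it exponentially small.

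**Universal decoding.** The closest idea comes from channel coding. Feder & Lapidoth (1998) merge $K$ decoders by giving each codeword its best rank, and lose a factor $K$ in random-coding error. Merhav (2013) and Elkayam & Feder (2026) develop this approach, the latter with a Kraft-type interpretation. Our merging step is theirs. It needs wrong hypotheses that are random draws from a distribution one can sample, and a classification task does not come with these. Our contributions are the reduction that creates them, the matching lower bounds and minimax curve, and the treatment of covariance shift.

**Other tools.** We convert pairwise comparisons into rankings with the QuickSort identity of Ailon & Mohri (2008). Our decoys follow the exchangeable sampling device of Besag & Clifford (1989), using added Gaussian noise as in data fission (Leiner et al., 2021). Our hard instance uses a sparse prior of the kind familiar from signal detection (Ingster, 1997). The spherical eigenvalue in Theorem 5.6 also governs distance-avoiding sets (Bachoc et al., 2009), and Castro-Silva et al. (2021) prove that it decays exponentially at a fixed acute angle. We need a bound that is uniform in the angle.

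## 3 Problem Formulation

A target example has a uniform label $y\in\{\pm1\}$ and an embedding
$$z=y\mu+\xi\in\mathbb R^d,\qquad \xi\sim\mathcal N(0,\Sigma),\quad\Sigma\succ0 .$$
We observe $m$ labeled shots $(z_i,y_i)$ and must label a fresh embedding $z$. The signed shots $x_i=y_iz_i$ are i.i.d. $\mathcal N(\mu,\Sigma)$ and independent of the labels. We therefore treat the $y_i$ as internal randomness.

A *learner* is a measurable, possibly randomized map from $(x_1,\dots,x_m,z)$ to $\{\pm1\}$. Its error $\operatorname{err}(A)$ is its probability of mislabeling $z$, averaged over the shots. This is a function of $(\mu,\Sigma)$.

We are given learners $A_1,\dots,A_K$ and write $\operatorname{err}_k=\operatorname{err}(A_k)$. The source training set and the hyperparameters are fixed parts of each learner. For example, the list may contain MixPro at several values of $s$, together with DFR and Pro². We also fix weights $w_k>0$ with $\sum_kw_k\le1$. The goal is one learner that competes with every $A_k$ on every target.

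Suppose the source follows the same model with the same $\Sigma$ and any mean. Then $n+1$ signed source examples $x^s_j$, kept out of training, give $n$ i.i.d. *residuals*
$$\xi_j=\frac{x^s_1+\dots+x^s_j-jx^s_{j+1}}{\sqrt{j(j+1)}}\sim\mathcal N(0,\Sigma).$$
Knowing $\Sigma$ provides unlimited residuals. Taking $n=0$ assumes nothing about the source. Throughout, $\Phi$ is the standard normal distribution function.

## 4 MixRank (Mix & Rank): Tuning Without Validation Data

**Challenges.** A few shots cannot estimate a small error rate by counting mistakes. Holding some out also changes the methods being compared, since a method that succeeds with $m$ shots may fail with $m-1$.

**Key idea.** Each possible label of $z$ gives a candidate for the sum of all $m+1$ signed examples. By mixing the target mean with source residuals, we can produce many *decoys* that are exchangeable with the wrong candidate, without knowing which candidate that is. A good method ranks the right candidate ahead of almost all decoys. No method can systematically rank the wrong candidate ahead of them.

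**Formal description.** Let $\bar x$ be the mean of the $x_i$, and let $r_i=x_i-\bar x$.

**(1) Mix.** Form a list of $n+1$ vectors, consisting of two candidates and $n-1$ decoys:
$$a_\pm=m\bar x\pm z,\qquad a_j=b+\sqrt2\,\xi_j\quad(1\le j<n),\qquad b=(m-1)\bar x+\sqrt{\tfrac{m-1}{m}}\,\xi_n .$$
For a label $y$, the symbols $a_y$ and $a_{-y}$ always denote the candidates.

**(2) Rank.** To compare two vectors using $A_k$, order them as $(a,a')$ by a fair coin. Run $A_k$ on the shots $\frac{a+a'}{2m}+r_i$ and the test embedding $\frac{a-a'}2$. If it outputs $+1$, then $a$ wins; otherwise $a'$ wins. Sort the list by QuickSort with uniform pivots, placing winners first. Let $\rho_k(a)\in\{1,\dots,n+1\}$ be the position of $a$.

**(3) Merge.** Set $\operatorname{score}(a)=\min_k\rho_k(a)/w_k$. Predict the sign of the candidate with the smaller score, breaking ties by a coin.

**Cost.** Each prediction takes $O(Kn\log n)$ expected calls to the learners, even if the comparisons are not transitive (Ailon & Mohri, 2008). MixRank never estimates $\Sigma$, so $n$ need not grow with $d$.

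## 5 Theoretical Analysis

We first give the guarantee for MixRank, then show that its factors are optimal, and finally relax the model. All proofs are in Appendix A.

### 5.1 Source residuals replace the validation set

**Theorem 5.1.** *For all $d,m,n\ge1$, all learners $A_1,\dots,A_K$ and all $(\mu,\Sigma)$,*
$$\operatorname{err}(\mathrm{MixRank})\le\min_k\frac1{w_k}\Big(\operatorname{err}_k+\frac{1-w_k}n\Big).$$

Equal weights give $K\min_k\operatorname{err}_k+(K-1)/n$. For five values of $s$, the size of the grid of Xue et al., this is five times the best error plus $4/n$.

Unequal weights limit negative transfer. Give weight $1-\delta$ to a target-only probe and divide the rest equally. As $n\to\infty$, MixRank is within a factor $1/(1-\delta)$ of that probe on every target, and within $(K-1)/\delta$ of every other method.

A large validation set can choose a different method for each draw of the shots. One more example suffices to compete with that stronger benchmark.

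**Corollary 5.2.** *Let $e_k$ be the target error of the classifier that $A_k$ produces from the $m$ shots. With one additional labeled target example and $n\ge1$ residuals, one can achieve error at most $K\,\mathbb E[\min_ke_k]+(K-1)/n$.*

### 5.2 The price of tuning

In this subsection $\Sigma$ is known, so after a change of coordinates $\Sigma=I$. Call positive factors $(c_1,\dots,c_K)$ *attainable* if, for every $d$ and every list of learners, some learner $A$ satisfies $\operatorname{err}(A)\le\min_kc_k\operatorname{err}_k$ for all $\mu$.

**Theorem 5.3.** *For every $m\ge1$, the factors $(c_1,\dots,c_K)$ are attainable if and only if $\sum_k1/c_k\le1$.*

Thus one shot already gives the factor $K$, and no fixed number of shots improves it in the worst case.

The bound $K\varepsilon$ is uninformative when the best error $\varepsilon$ exceeds $1/K$. To cover all error levels, define
$$M_{m,K}(\varepsilon)=\sup_{d,\,A_1,\dots,A_K}\ \inf_A\ \sup_{\mu:\ \min_k\operatorname{err}_k\le\varepsilon}\operatorname{err}(A).$$
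For $0<\varepsilon<1/2$, choose $\sigma>0$ with $\varepsilon=\Phi(-\sigma/\sqrt2)$, and put
$$B_K(\varepsilon)=\mathbb E\min\{1,\,K\Phi(-\sigma-Z)\},\qquad Z\sim\mathcal N(0,1).$$

**Theorem 5.4.** *For all $m,K\ge1$ and $0<\varepsilon<1/2$,*
$$\tfrac15B_K(\varepsilon)\le M_{m,K}(\varepsilon)\le B_K(\varepsilon)\le K\varepsilon .$$
*For fixed $m$ and $K$, $M_{m,K}(\varepsilon)/\varepsilon\to K$ as $\varepsilon\to0$.*

As $\varepsilon\to0$, the ratio $\log\Phi(-\sigma-Z)/\log\varepsilon$ tends to 2 in probability. So with $K=\lceil\varepsilon^{-a}\rceil$ methods, the minimax error vanishes if $a<2$ and stays bounded away from zero if $a>2$. The upper bound $B_K$ is an existence result, and we do not claim that MixRank attains it.

MixRank uses the test embedding when deciding which method to trust. In contrast, a *selector* chooses an index $\hat k$ from the shots and independent randomness, and then runs $A_{\hat k}$ on the shots. Cross-validation followed by retraining is a selector.

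**Theorem 5.5.** *For all $m\ge1$, $K\ge2$ and $\varepsilon>0$, there are a dimension $d$ and learners $A_1,\dots,A_K$ with the following property. Every selector has error at least $\frac12(1-\frac1K)-\varepsilon$ on some target with $\min_k\operatorname{err}_k\le\varepsilon$.*

### 5.3 Arbitrary covariance shift

If the covariance shifts, the source no longer provides decoys. The shots themselves still support an exponentially small remainder.

**Theorem 5.6.** *Let $m\ge2$, let $n\ge0$ residuals be available, and put*
$$\eta=\exp\Big(-\frac{(m+n-2)(m-1)^2}{8m(m+1)}\Big)\le e^{-(m+n-2)/48}.$$

*(1) For every $d$ and every list of learners, there is a learner $A$ such that, for all $(\mu,\Sigma)$,*
$$\operatorname{err}(A)\le\min_k\frac{\operatorname{err}_k+(1-w_k)\eta}{w_k}.$$

*(2) For $d=K=2$, there are learners for which any guarantee $\operatorname{err}(A)\le c\min_k\operatorname{err}_k+\eta'$ with $c\ge1$, valid for all $(\mu,\Sigma)$, has $\eta'\ge16^{-(m+n+2)}/(4c)$.*

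The case $n=0$ allows any change of mean and covariance. The proof of (1) uses duality and does not give an efficient algorithm.

### 5.4 Many classes with arbitrary means

Now take $C\ge2$ equally likely classes $\mathcal N(\mu_c,\Sigma)$ with $\Sigma$ known. Let $h_1,\dots,h_K$ be trained classifiers with target errors $e_k$. Let $\bar z_c$ be the mean of $t\ge2$ held-out shots from class $c$. Mixing these means with residuals gives a synthetic validation error
$$\hat e_k=\frac1C\sum_c\Pr_{\xi\sim\mathcal N(0,\Sigma)}\Big[h_k\big(\bar z_c+\sqrt{1-1/t}\;\xi\big)\ne c\Big].$$

**Theorem 5.7.** *A minimizer $\hat k$ of $\hat e_k$ satisfies*
$$\mathbb E\,e_{\hat k}\le K\big(\min_ke_k\big)^{\theta},\qquad\theta=\max\Big\{1-\frac1{\sqrt t},\ \frac{t-3}{t+1}\Big\}.$$
*No procedure using these shots can guarantee error $O((\min_ke_k)^{\theta'})$ with $\theta'>2t/(2t+1)$, even for $C=K=2$.*

The optimal exponent is therefore $1-\Theta(1/t)$. In particular, a purely multiplicative guarantee against arbitrary classifiers is impossible when the midpoint of the classes is unknown.

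## 6 Conclusion

For two centered Gaussian classes, source data with the target's covariance can replace the target validation set, and Kraft's inequality gives the exact worst-case price. Without such data, the additional cost is exponentially small in the number of shots.

Some assumption on the noise is necessary. With noise uniform on $[-1,1]^2$ and $\mu\in\{(1,0),(0,1)\}$, the sign of one coordinate has zero error. Yet the observation laws for the first mean with $y=1$ and the second with $y=-1$ overlap, so no learner has zero error on both targets.

The two example distributions of Xue et al. have discrete components and lie outside our model. Our lower bounds use purpose-built learners, so the price for MixPro alone may be smaller. We have not run experiments.

## References

- Ailon, N., Mohri, M. An efficient reduction of ranking to classification. COLT, 2008.
- Bachoc, C., Nebe, G., de Oliveira Filho, F. M., Vallentin, F. Lower bounds for measurable chromatic numbers. *GAFA* 19, 2009.
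- Besag, J., Clifford, P. Generalized Monte Carlo significance tests. *Biometrika* 76, 1989.
- Borell, C. Positivity improving operators and hypercontractivity. *Math. Z.* 180, 1982.
- Castro-Silva, D., de Oliveira Filho, F. M., Slot, L., Vallentin, F. A recursive Lovász theta number for simplex-avoiding sets. arXiv:2106.09360, 2021.
- Chen, A. S., Lee, Y., Setlur, A., Levine, S., Finn, C. Project and Probe. arXiv:2302.05441, 2023.
- Ehrhard, A. Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 1983.
- Elkayam, N., Feder, M. Universal decoding via the pairwise error probability. arXiv:2609.27887, 2026.
- Feder, M., Lapidoth, A. Universal decoding for channels with memory. *IEEE Trans. Inf. Theory* 44, 1998.
- Ingster, Yu. I. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 1997.
- Kirichenko, P., Izmailov, P., Wilson, A. G. Last layer re-training is sufficient for robustness to spurious correlations. ICLR, 2023.
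- Lecué, G. Optimal oracle inequality for aggregation of classifiers under low noise condition. arXiv:math/0603526, 2006.
- Leiner, J., Duan, B., Wasserman, L., Ramdas, A. Data fission: splitting a single data point. arXiv:2112.11079, 2021.
- Li, L., et al. The blending ratio is not where the performance is. arXiv:2608.23634, 2026.
- Luo, X., et al. Benchmarking few-shot transferability of pre-trained models with improved evaluation protocols. arXiv:2603.00478, 2026.
- Merhav, N. Universal decoding for arbitrary channels relative to a given class of decoding metrics. *IEEE Trans. Inf. Theory* 59, 2013.
- Nelson, E. The free Markoff field. *J. Funct. Anal.* 12, 1973.
- Perez, E., Kiela, D., Cho, K. True few-shot learning with language models. NeurIPS, 2021.
- Qian, J., Xu, J. Multiplicative oracle inequalities for transductive learning via level-set aggregation. arXiv:2603.02043, 2026.
- Xue, Y., Payani, A., Yang, Y., Mirzasoleiman, B. Few-shot adaptation to distribution shifts by mixing source and target embeddings. ICML, 2024.

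## A Theoretical Analysis

**Notations.** Write $x=yz$ and $r=(r_1,\dots,r_m)$. The vector $x\sim\mathcal N(\mu,\Sigma)$ is independent of $y$ and the shots, and
$$a_y=m\bar x+x,\qquad a_{-y}=m\bar x-x.$$
Let $\alpha=(m-1)/(m+1)$ and $\varepsilon_\sigma=\Phi(-\sigma/\sqrt2)$.

### A.1 Proofs of Theorem 5.1 and Corollary 5.2

**Lemma A.1.** *Given $(y,r,b,a_y)$, the wrong candidate $a_{-y}$ and the decoys are i.i.d. $\mathcal N(b,2\Sigma)$.*

*Proof.* The vector
$$a_{-y}-b=\bar x-x-\sqrt{(m-1)/m}\;\xi_n$$
has mean zero and covariance $(\frac1m+1+\frac{m-1}m)\Sigma=2\Sigma$. Its covariance with $a_y$ is $(1-1)\Sigma=0$. Its covariance with $b$ is $(\frac{m-1}m-\frac{m-1}m)\Sigma=0$. It is also uncorrelated with $r$. All these vectors are jointly Gaussian, and are independent of $y$ and $\xi_1,\dots,\xi_{n-1}$. ∎

**Lemma A.2** (Ailon & Mohri, 2008). *In any tournament, the expected number of items that QuickSort places ahead of an item $v$ equals the number of items that beat $v$.*

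*Proof.* Use induction on the number of items. Let $I$ be the set of items that beat $v$, and $O$ the set that $v$ beats. Given the first pivot, the expected number ahead of $v$ is:

- $|I|$, if the pivot is $v$;
- $|I|+\#\{o\in O:o\text{ beats }i\}$, if the pivot is $i\in I$;
- $|I|-\#\{i\in I:o\text{ beats }i\}$, if the pivot is $o\in O$.

The corrections cancel when summed over pivots. ∎

QuickSort compares each pair at most once, so we may draw all comparisons in advance. Comparing $a_y$ with $a_{-y}$ runs $A_k$ on the real shots. The test embedding is $x$ if $a_y$ comes first and $-x$ otherwise. These are examples of class $+1$ and class $-1$ respectively, and in both cases $a_y$ loses exactly when $A_k$ errs. So $a_y$ loses with probability $\operatorname{err}_k$.

By Lemma A.1, it loses to each decoy with the same probability. Lemma A.2 then gives
$$\mathbb E\rho_k(a_y)=1+n\operatorname{err}_k .$$

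For any $\tau>0$, at most $\sum_j\lfloor w_j\tau\rfloor\le\tau$ items have score at most $\tau$. Hence, for every $k$, at most $\rho_k(a_y)/w_k-1$ of the other $n$ items have score at most $\operatorname{score}(a_y)$. These $n$ items are exchangeable, and the scoring treats them symmetrically. Therefore
$$\operatorname{err}(\mathrm{MixRank})\le\Pr[\operatorname{score}(a_{-y})\le\operatorname{score}(a_y)]\le\frac1n\Big(\frac{1+n\operatorname{err}_k}{w_k}-1\Big).$$
This proves Theorem 5.1.

For Corollary 5.2, condition on the trained classifiers and regard them as one-shot learners that ignore their shot. Apply Theorem 5.1 to the additional example with $w_k=1/K$, and take expectations. ∎

### A.2 Bayes errors and duality

Let $\pi$ be a finitely supported nonnegative measure on the parameters, with total mass $|\pi|$. Let $p_{\pi,\pm}$ be the $\pi$-mixture of the Lebesgue densities of the observations given $y=\pm1$. Define
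$$R(\pi)=\inf_A\int\operatorname{err}(A)\,d\pi=\frac12\int\min(p_{\pi,+},p_{\pi,-}).$$

Identify a learner with its probability of predicting $+1$. Learners then form a convex, weak-$*$ compact subset of $L^\infty$. At each parameter, the error is affine and weak-$*$ continuous. We use the following standard consequence.

**Lemma A.3.** *Let $g$ be a real function on a parameter set $\Theta$. If $R(\pi)\le\int g\,d\pi$ for every finitely supported probability $\pi$ on $\Theta$, then some learner has error at most $g$ throughout $\Theta$.*

*Proof.* On a finite subset of $\Theta$, the minimax theorem gives such a learner. The closed sets $\{A:\operatorname{err}(A)\le g\text{ at }\vartheta\}$, for $\vartheta\in\Theta$, thus have the finite intersection property. By compactness they have a common point. ∎

In Sections A.3–A.5, $\Sigma=I$, and $\mathbb E_0$ denotes expectation under $\mu=0$. The likelihood ratio of the observations under $(\pi,y)$ against $\mu=0$ is $L_\pi(a_y)$, where
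$$L_\pi(a)=\int e^{\langle\mu,a\rangle-(m+1)\|\mu\|^2/2}\,d\pi(\mu).$$
Consequently,
$$R(\pi)=\tfrac12\mathbb E_0\min\{L_\pi(a_+),L_\pi(a_-)\}.\tag{1}$$

### A.3 A hard instance for every number of shots

We construct a signal that is invisible in $m$ examples but visible in $m+1$. Fix $\sigma>0$. Take $d=KJ$ and divide the coordinates into $K$ blocks of size $J$. For $h>0$ and large $J$, set
$$q=\frac{\sigma}{\sqrt{J(e^{h^2}-1)}},\qquad S^\pm=\frac{a_\pm}{\sqrt{m+1}},\qquad X_i^\pm=e^{hS_i^\pm-h^2/2}-1 .$$

Under the prior $\pi_k$, the mean $\mu$ vanishes outside block $k$. Inside the block, each coordinate independently equals $h/\sqrt{m+1}$ with probability $q$, and is zero otherwise. The learner $A_k$ predicts the sign of $\sum_{i\in\text{block }k}(X_i^+-X_i^-)$.

Let $\Lambda_k^\pm=e^{\sigma Z_k^\pm-\sigma^2/2}$, where the $Z_k^\pm$ are $2K$ independent standard normals. For $u\in(0,\infty)^K$, put
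$$R_\sigma(u)=\tfrac12\mathbb E\min\Big\{\sum_ku_k\Lambda_k^+,\ \sum_ku_k\Lambda_k^-\Big\}.$$

**Lemma A.4.** *As $J\to\infty$ and then $h\to\infty$:*

*(i) $R(\sum_ku_k\pi_k)\to R_\sigma(u)$;*

*(ii) $\operatorname{err}_k\to\varepsilon_\sigma$ in probability under $\mu\sim\pi_k$;*

*(iii) the total variation distance between the laws of the shots under $\pi_k$ and under $\mu=0$ tends to zero.*

*Proof.* (i) Under $\mu=0$, the pairs $(S_i^+,S_i^-)$ are i.i.d. pairs of standard normals with correlation $\alpha$. Thus $X_i^+$ and $X_i^-$ have mean zero, variance $e^{h^2}-1$ and correlation
$$\varrho_h=\frac{e^{\alpha h^2}-1}{e^{h^2}-1},$$
which tends to zero as $h\to\infty$.

We have $L_{\pi_k}(a_\pm)=\prod_{i\in\text{block }k}(1+qX_i^\pm)$. For fixed $h$, $\max_i|qX_i^\pm|\to0$ and $q^2\sum_i(X_i^\pm)^2\to\sigma^2$ in probability, with $i$ ranging over block $k$. Hence
$$\log L_{\pi_k}(a_\pm)=q\sum_iX_i^\pm-\sigma^2/2+o_P(1).$$
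By the central limit theorem, the two terms $q\sum_iX_i^\pm$ converge to normals with variance $\sigma^2$ and correlation $\varrho_h$. Different blocks are independent. Also $\mathbb E_0L_{\pi_k}(a_\pm)^2=(1+\sigma^2/J)^J\le e^{\sigma^2}$, which gives uniform integrability. Now apply (1).

(ii) By symmetry, take $y=+1$. The number $N$ of nonzero coordinates of $\mu$ satisfies $N/(Jq)\to1$ in probability, since $Jq\to\infty$. Consider any sequence of means with $N/(Jq)\to1$.

The zero coordinates contribute to $q\sum_i(X_i^+-X_i^-)$ a term converging in law to $\mathcal N(0,2\sigma^2(1-\varrho_h))$. On a nonzero coordinate, $S_i^+$ and $S_i^-$ have means $h$ and $\alpha h$, so $X_i^+-X_i^-$ has mean $e^{h^2}-e^{\alpha h^2}$. By the law of large numbers, these coordinates contribute $\sigma^2(1-\varrho_h)+o_P(1)$. The error therefore tends to $\Phi(-\sigma\sqrt{(1-\varrho_h)/2})$. Now let $h\to\infty$.

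(iii) The likelihood ratio of the shots has second moment
$$\big(1+q^2(e^{h^2m/(m+1)}-1)\big)^J\le\exp\Big(\sigma^2\,\frac{e^{h^2m/(m+1)}-1}{e^{h^2}-1}\Big)\to1 .\qquad∎$$

**Lemma A.5.** $\displaystyle\liminf_{\sigma\to\infty}R_\sigma(u)/\varepsilon_\sigma\ge\Big(\sum_k\sqrt{u_k}\Big)^2$.

*Proof.* Replace each sum by its largest term and use independence:
$$R_\sigma(u)\ge\frac12\int_{\mathbb R}\Pr\big[\max_ku_k\Lambda_k^+>e^{\sigma\tau}\big]^2\,\sigma e^{\sigma\tau}\,d\tau .$$
For fixed $\tau$, the Gaussian tail asymptotic gives
$$\Pr[u_k\Lambda_k^+>e^{\sigma\tau}]=\Phi\Big(-\frac\sigma2-\tau+\frac{\log u_k}\sigma\Big)\sim\frac{2\sqrt{u_k}}{\sigma\sqrt{2\pi}}\,e^{-\sigma^2/8-\sigma\tau/2-\tau^2/2}.$$
These events are independent and their probabilities vanish, so the probability of their union is asymptotic to the sum. Also $\varepsilon_\sigma\sim e^{-\sigma^2/4}/(\sigma\sqrt\pi)$. The integrand, including the factor $\frac12$ and divided by $\varepsilon_\sigma$, thus converges to $(\sum_k\sqrt{u_k})^2e^{-\tau^2}/\sqrt\pi$. Apply Fatou's lemma. ∎

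### A.4 Proofs of Theorems 5.3 and 5.5

**Sufficiency in Theorem 5.3.** Run MixRank with $w_k=1/c_k$ and $n$ simulated residuals. By Theorem 5.1, any weak-$*$ limit point as $n\to\infty$ has error at most $\min_kc_k\operatorname{err}_k$ at every $\mu$.

**Necessity.** Apply attainability to the hard instance. It gives
$$R\Big(\sum_ku_k\pi_k\Big)\le\sum_ku_kc_k\int\operatorname{err}_k\,d\pi_k .$$
By Lemma A.4, $R_\sigma(u)\le\varepsilon_\sigma\sum_ku_kc_k$ for every $\sigma$. By Lemma A.5, $(\sum_k\sqrt{u_k})^2\le\sum_ku_kc_k$. Taking $u_k=c_k^{-2}$ gives $\sum_k1/c_k\le1$. ∎

**Theorem 5.5.** Choose $\sigma$ with $\varepsilon_\sigma<\varepsilon$. Draw $k$ uniformly and then $\mu\sim\pi_k$. By Lemma A.4(iii), $\Pr[\hat k=k]\le1/K+o(1)$, uniformly over selectors.

For $j\ne k$, the learner $A_j$ reads only coordinates of $z$ that are pure noise. Its error given the shots is therefore $1/2$. So the selector's average error is at least $\frac12(1-\frac1K)-o(1)$. By Lemma A.4(ii), targets with $\min_j\operatorname{err}_j>\varepsilon$ have prior mass $o(1)$. Removing them proves the claim for suitably large $h$ and $J$. ∎

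### A.5 Proof of Theorem 5.4

Let $U=\Phi(-\sigma-Z)$ and $H(u)=\min(1,Ku)$. Then $\mathbb EU=\varepsilon$ and $B_K(\varepsilon)=\mathbb EH(U)\le K\varepsilon$.

**Upper bound.** By Lemma A.3, it suffices to bound $R(\pi)$ for a finitely supported probability $\pi$ on $\{\min_k\operatorname{err}_k\le\varepsilon\}$. Write $\pi$ as a mixture of at most $K$ probabilities $\pi_k$, with $\operatorname{err}_k\le\varepsilon$ on the support of $\pi_k$. Then $R(\pi_k)\le\varepsilon<1/2$, so $\pi_k$ is not the point mass at zero. Hence $\ell_k=\log L_{\pi_k}$ is convex, real analytic and nonconstant. In particular, its level sets have measure zero.

*Step 1: merge p-values.* Generate $b$ as in MixRank. For an independent $\xi\sim\mathcal N(0,I)$, define
$$F_{k,b}(\tau)=\Pr_\xi[\ell_k(b+\sqrt2\xi)\le\tau],\qquad U_k(a)=1-F_{k,b}(\ell_k(a)).$$
Predict the sign of the candidate with the smaller value of $\min_jU_j$. By Lemma A.1, each $U_j(a_{-y})$ is uniform given $(b,a_y)$. By a union bound, this rule has error at most $\mathbb EH(U_k(a_y))$ under $\pi_k$. Moreover,
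$$\mathbb EU_k(a_y)=\Pr[\ell_k(a_{-y})>\ell_k(a_y)]=R(\pi_k).$$

*Step 2: the law of the p-value.* Ehrhard's (1983) inequality implies that $\tau\mapsto\Phi^{-1}(\Pr[\ell(G)\le\tau])$ is concave whenever $\ell$ is convex and $G$ is Gaussian. Thus $\psi_b=F_{k,b}^{-1}\circ\Phi$ is convex.

Put $W=-\Phi^{-1}(U_k(a_y))$, so that $\ell_k(a_y)=\psi_b(W)$ almost surely. Under $\mu=0$, the pairs $(b,a_y)$ and $(b,a_{-y})$ have the same law, so $W$ is standard normal and independent of $b$. Passing to $\pi_k$ multiplies the joint law by $e^{\ell_k(a_y)}$. Under $\pi_k$, the density of $W$ relative to $\mathcal N(0,1)$ is therefore
$$f(w)=\mathbb E_0\,e^{\psi_b(w)}.$$
This is a mixture of log-convex functions, so it is log-convex.

*Step 3: compare with a Gaussian shift.* Choose $\sigma'\ge\sigma$ with $\varepsilon_{\sigma'}=R(\pi_k)$, and let $f_0(w)=e^{\sigma'w-\sigma'^2/2}$. Since $\log(f/f_0)$ is convex, $\{f\le f_0\}$ is an interval. It has positive length, because both functions are probability densities.

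In the variable $u=\Phi(-w)$, the functions $f$ and $f_0$ are densities on $(0,1)$ with the same mean. Let $\chi$ be the affine function of $u$ that agrees with $H$ at the endpoints of the interval. By concavity, $H-\chi$ is nonnegative inside the interval and nonpositive outside. Hence
$$\int H\,(f-f_0)\,du=\int(H-\chi)(f-f_0)\,du\le0 .$$
So the rule has error at most $B_K(\varepsilon_{\sigma'})\le B_K(\varepsilon)$ under every $\pi_k$, and thus under $\pi$.

**Lower bound.** Use the hard instance with a parameter $\sigma'>\sigma$ and $u=(1/K,\dots,1/K)$. Lemma A.4(i) and (ii) give $M_{m,K}(\varepsilon)\ge R_{\sigma'}(u)$. Letting $\sigma'\downarrow\sigma$ gives $M_{m,K}(\varepsilon)\ge R_\sigma(u)$. Together with Lemma A.5 and the upper bound, this proves $M_{m,K}(\varepsilon)/\varepsilon\to K$.

For general $\varepsilon$, let $T_\pm=\sum_k\Lambda_k^\pm$ and $T=T_++T_-$. Then $\min(T_+,T_-)\ge T_+T_-/T$. Condition on the unordered values $\Lambda_1,\dots,\Lambda_{2K}$. Any two of them lie on opposite sides with probability $K/(2K-1)\ge1/2$, so
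$$\mathbb E[T_+T_-\mid\text{values}]\ge\tfrac14\sum_i\Lambda_i(T-\Lambda_i)\ge\tfrac14T(T-\Lambda_{\max}).$$
A change of measure gives $\mathbb E\Lambda_{\max}=2K\,\mathbb E(1-U)^{2K-1}$. Since $\mathbb ET=2K$,
$$R_\sigma(u)=\frac{\mathbb E\min(T_+,T_-)}{2K}\ge\tfrac14\mathbb E\big[1-(1-U)^{2K-1}\big].$$
The function of $U$ in brackets is concave and increasing, and vanishes at zero. At $1/K$ it is at least $1-e^{-2}$, because $-\log(1-1/K)\ge2/(2K-1)$. It is therefore at least $(1-e^{-2})H(U)$. Finally, $(1-e^{-2})/4>1/5$. ∎

### A.6 Proof of Theorem 5.6

Let $p=m+n+1\ge3$. On the unit sphere of $\mathbb R^p$ with its uniform probability, let $\mathcal Tf(v)$ be the average of $f$ over $\{v':\langle v,v'\rangle=\alpha\}$.

**Lemma A.6.** *The operator $\mathcal T+2\eta I$ is positive semidefinite.*

*Proof.* By the Funk–Hecke formula, $\mathcal T$ acts on spherical harmonics of degree $j$ as multiplication by $f(\arccos\alpha)$. Here $f$ is the normalized Gegenbauer polynomial in the angle variable, and
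$$f''+(p-2)\cot\theta\,f'+\kappa f=0,\qquad f(0)=1,\quad f'(0)=0,\quad\kappa=j(j+p-2).$$
Suppose this eigenvalue is negative. Then $f$ has a first zero $\theta_0<\arccos\alpha<\pi/2$.

On $[0,\theta_0)$, the function $\omega=-f'/f$ starts at zero, tends to $+\infty$, and satisfies
$$\omega'=\omega^2-(p-2)\cot\theta\,\omega+\kappa .$$
Let $\theta_1$ be the first point where $\omega=\sqrt\kappa$. There $\omega'\ge0$, so $\kappa\ge(p-2)^2\cot^2\theta_1/4$.

Next, $(f'\sin^{p-2}\theta)'=-\kappa f\sin^{p-2}\theta$, so $f$ decreases on $[0,\theta_0]$. Integrating gives
$$-f'(\theta)\sin^{p-2}\theta\ge\kappa f(\theta)\int_0^\theta\sin^{p-2}\phi\,\cos\phi\,d\phi .$$
Thus $\omega(\theta)\ge\kappa\sin\theta/(p-1)$. Since $\cos\theta_1\ge\alpha$,
$$-\log f(\theta_1)\ge\frac{\kappa(1-\cos\theta_1)}{p-1}\ge\frac{(p-2)^2}{4(p-1)}\cdot\frac{\cos^2\theta_1}{1+\cos\theta_1}\ge\frac{(p-3)\alpha^2}{4(1+\alpha)}=-\log\eta .$$

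Finally, $f^2+f'^2/\kappa$ has derivative $-2(p-2)\cot\theta\,f'^2/\kappa\le0$ on $(0,\pi/2)$. At $\theta_1$ it equals $2f(\theta_1)^2$. Hence $|f(\arccos\alpha)|\le\sqrt2\,\eta$. ∎

**Part (1).** Collect the observations in the $d\times p$ matrix $X=[x_1,\dots,x_m,z,\xi_1,\dots,\xi_n]$. For a unit vector $v\in\mathbb R^p$, let $G_\pi(X,v)$ be the $\pi$-mixture of the Gaussian densities with mean $\sqrt{m+1}\,\mu v^\top$ and independent columns of covariance $\Sigma$. Then $p_{\pi,\pm}=G_\pi(\cdot,v_\pm)$, where
$$v_\pm=(1,\dots,1,\pm1,0,\dots,0)/\sqrt{m+1},\qquad\langle v_+,v_-\rangle=\alpha .$$

For an orthogonal matrix $O$, we have $G_\pi(XO,v)=G_\pi(X,Ov)$, and the map $X\mapsto XO$ preserves Lebesgue measure. Averaging over a uniformly random $O$ gives
$$\int\min(p_{\pi,+},p_{\pi',-})=\int\!\!\int_0^\infty\big\langle\mathbf 1_{G_\pi(X,\cdot)>\tau},\ \mathcal T\,\mathbf 1_{G_{\pi'}(X,\cdot)>\tau}\big\rangle\,d\tau\,dX .$$
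Let $Q(\pi,\pi')$ be the right side with $\mathcal T$ replaced by $\mathcal T+2\eta I$. The added term is nonnegative, and $Q(\pi,\pi)=2R(\pi)+2\eta|\pi|$. By Lemma A.6, $Q$ satisfies the Cauchy–Schwarz inequality.

Given $\pi$, write $\pi=\sum_k\pi_k$ by assigning each support point to an index that attains the minimum in the theorem. For nonnegative numbers, $\min(\sum_j\beta_j,\sum_k\beta'_k)\le\sum_{j,k}\min(\beta_j,\beta'_k)$. Therefore
$$2R(\pi)+2\eta|\pi|\le\sum_{j,k}Q(\pi_j,\pi_k)\le\Big(\sum_k\sqrt{Q(\pi_k,\pi_k)}\Big)^2\le\sum_k\frac{2R(\pi_k)+2\eta|\pi_k|}{w_k}.$$
Since $R(\pi_k)\le\int\operatorname{err}_k\,d\pi_k$, this gives
$$R(\pi)\le\int\min_k\frac{\operatorname{err}_k+(1-w_k)\eta}{w_k}\,d\pi .$$
Apply Lemma A.3.

**Part (2).** Take $\mu=(1,1)$, $\Sigma_1=\delta^2\operatorname{diag}(1,16)$ and $\Sigma_2=\delta^2\operatorname{diag}(16,1)$. Let $A_k$ output the sign of coordinate $k$. Under $\Sigma_k$, its error is $\varepsilon=\Phi(-1/\delta)\le e^{-1/(2\delta^2)}$.

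Compare the observation laws for $(\Sigma_1,y=1)$ and $(\Sigma_2,y=-1)$. In both, each shot and each residual has density at least $1/4$ times that of the Gaussian with the same mean and covariance $\delta^2I$. In both, the test embedding has density at least $\frac14e^{-1/(4\delta^2)}$ times that of $\mathcal N((1,-1),\delta^2I)$. This last bound follows from $(\tau\pm2/\delta)^2/32\le\tau^2/16+1/(4\delta^2)$.

The two laws thus overlap in mass at least $4^{-p}\sqrt\varepsilon$. So every learner has error at least $4^{-p-1}\sqrt\varepsilon$ on one of the two targets, and $\eta'\ge4^{-p-1}\sqrt\varepsilon-c\varepsilon$. Choose $\delta$ so that $\sqrt\varepsilon=4^{-p-1}/(2c)$. ∎

### A.7 Proof of Theorem 5.7

Write $\bar z_c=\mu_c+\Sigma^{1/2}g_c/\sqrt t$, where $g=(g_1,\dots,g_C)$ is standard Gaussian. Put
$$f_k(g)=\frac1C\sum_c\mathbf 1\{h_k(\mu_c+\Sigma^{1/2}g_c)\ne c\}\in[0,1].$$
Then $\mathbb Ef_k=e_k>0$ and $\hat e_k=\mathcal Uf_k(g)$. Here $\mathcal Uf(g)=\mathbb E_{g'}f(g/\sqrt t+\sqrt{1-1/t}\,g')$ for an independent standard Gaussian $g'$.

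Let $\nu(q)=1+(q-1)/t$. For $f\ge0$, hypercontractivity (Nelson, 1973) gives $\|\mathcal Uf\|_q\le\|f\|_{\nu(q)}$ when $q\ge1$. Reverse hypercontractivity (Borell, 1982) gives the opposite inequality when $q<1$. Since $0\le f_k\le1$,
$$\|\hat e_k\|_q\le e_k^{1/\nu(q)}\quad(q\ge1),\qquad\|\hat e_j\|_{-\beta}\ge e_j^{1/\nu(-\beta)}\quad(0<\beta<t-1).$$

Set $\gamma=\nu(-\beta)$ and suppose $\gamma(1/q+1/\beta)\le1$. Let $k$ minimize $e_k$. Markov's and Hölder's inequalities give
$$\Pr[\hat k=j]\le\mathbb E(\hat e_k/\hat e_j)^\gamma\le\|\hat e_k\|_q^\gamma\,\|\hat e_j\|_{-\beta}^{-\gamma}\le e_k^{\gamma/\nu(q)}/e_j .$$
Multiply by $e_j$ and sum over $j$. The choice $(q,\beta)=(1,\sqrt t-1)$ gives the exponent $1-1/\sqrt t$. For $t\ge4$, the choice $(q,\beta)=(2,2)$ gives $(t-3)/(t+1)$.

For the lower bound, take $d=1$ and $\Sigma=1$. The first target has class means $\pm a$, and $h_1(z)=\operatorname{sign}z$. The second has class means $\Delta\pm a$, and $h_2(z)=\operatorname{sign}(z-\Delta)$, where $\Delta=2a/(2t+1)$. On each target the best error is $\varepsilon=\Phi(-a)$.

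The observation laws for the first target with $y=1$ and the second with $y=-1$ are Gaussians with identity covariance. The squared distance between their means is
$$2t\Delta^2+(2a-\Delta)^2=4a^2\cdot\frac{2t}{2t+1}.$$
On one of the two targets, every procedure therefore has error at least
$$\tfrac12\Phi\Big(-a\sqrt{\tfrac{2t}{2t+1}}\Big)=\varepsilon^{\,2t/(2t+1)+o(1)}\qquad(a\to\infty).\qquad∎$$
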